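\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\let\vec\mathbf
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\vec{X}}
\newcommand{\A}{\vec{A}}
\newcommand{\D}{\vec{D}}
\newcommand{\w}{\vec{w}}
\newcommand{\z}{\vec{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{The Conic Range of Neural Networks:\\
A Short Proof of the Group Lasso Equivalence via Minkowski Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a two-layer network with a piecewise linear activation and weight decay is a non-convex problem. Beyond a critical width, it nevertheless has the same optimal value as a cone-constrained group Lasso. Ergen and Pilanci established this by semi-infinite duality, while the known duality-free proofs rescale a network and merge its neurons. We give a two-paragraph proof that takes no dual and transforms no network. We record a neuron by its outputs on the data together with its weight decay. Polar coordinates show that these points fill exactly a finite union of convex cones, one for each block of the Lasso. A network is a sum of such points and the Lasso ranges over the sum of the cones, from which the theorem follows. The proof applies to every loss function, convex or not. It also determines, at every width, which pairs of prediction and weight decay a network can attain.
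\end{abstract}

\section{Introduction}
A convex formulation of a learning problem makes global optimality something that can be computed and certified. Neural network training does not appear to have one, since the weights of consecutive layers are multiplied together and separated by a nonlinearity.

For two-layer networks this appearance is misleading. The main theorem of Ergen and Pilanci \cite[Theorem 2.1]{EP} states that regularized training of a sufficiently wide network is equivalent to a finite dimensional group Lasso. Much subsequent work rests on this equivalence, so it is useful to know how little its proof requires. We show that it is enough to describe what a single neuron can do.

\subsection{Related work}
Networks of infinite width were treated as convex models in \cite{Bengio,Bach}. The finite convex program was introduced for ReLU networks in \cite{PE} and extended to piecewise linear activations in \cite{EP}. The proof in \cite{EP} first rescales the neurons to obtain an $\ell_1$ penalty, as in \cite{NTS}. It then passes to a semi-infinite dual, dualizes the constraint on each activation region, and dualizes once more using Slater's condition and Sion's minimax theorem.

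Several arguments avoid duality. For interpolation at infinite width, \cite{KH} wrote the set of normalized neurons as a finite union of convex sets and computed its convex hull. For ReLU networks of finite width, \cite{WLP} reduced every network to a minimal one and constructed maps between minimal networks and the convex feasible set. The simplest proof we know is that of Mishkin, Sahiner and Pilanci \cite[Theorem 2.1]{MSP}, which is also the argument relied on in the recent work \cite{YL}. It replaces training by an equivalent mixed-integer program and compares that program with the Lasso in both directions. For the harder direction, it takes a global minimizer, groups its neurons by activation pattern, and shows that they can be merged without changing the objective.

Our argument is closest to \cite{KH} and \cite{MSP}. We take from \cite{KH} the idea of splitting the set of neurons into convex pieces, but we keep the weight decay as an extra coordinate instead of normalizing it away. The pieces are then cones, so that sums replace convex hulls and the number of summands is the width. Turning convex hulls into sums of cones is classical \cite[Section 3]{Rock}, as is studying a separable problem through the Minkowski sum of the ranges of its terms \cite{AE}.

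\subsection{Our contributions}
The equivalence itself is due to \cite{PE,EP}. This paper adds the following.
\begin{itemize}
\item We show that the pairs (output, weight decay) of one neuron form exactly a finite union of convex cones (Lemma \ref{lem:neuron}).
\item We deduce the full theorem of \cite{EP} from this lemma in a few lines (Theorem \ref{theo:main}). The proof needs no rescaled or mixed-integer problem, no optimal network to start from, and no grouping or merging of neurons (see Table \ref{tab:proofs}). The rescaling lemma of \cite{EP} and the existence of an optimal network come out as consequences.
\item We obtain from the same lemma the exact range of a network of any width (Theorem \ref{theo:range}), and we recover strong duality (Corollary \ref{cor:dual}). Neither is used in the proof of Theorem \ref{theo:main}.
\end{itemize}
The proof in \cite{MSP} is already elementary, and ours uses the same basic facts: homogeneity, linearity on each activation region, and the triangle inequality. The simplification lies in removing the reductions that stand between these facts and the theorem.

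\begin{table}[t]
\caption{Proofs of the equivalence at finite width and the steps they take.}
\label{tab:proofs}
\centering\small
\begin{tabular}{lp{0.58\textwidth}l}
\toprule
\textbf{Proof} & \textbf{Steps} & \textbf{Activation}\\
\midrule
\cite{EP} & Rescale; dualize three times; exchange min and max; map back & any $\kappa<1/2$\\
\cite{WLP} & Scale, align and merge neurons; map minimal networks to the Lasso and back & ReLU\\
\cite{MSP} & Rescale to a mixed-integer program; take a minimizer; group and merge its neurons; map back & ReLU\\
This paper & Find the range of one neuron; add & any $\kappa<1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Activations and inequalities act on vectors entrywise. For a vector $\w$ made of blocks $\w_i\in\R^d$, we let $\|\w\|_{2,1}:=\sum_i\|\w_i\|_2$, and $\|\w\|_0$ is the number of nonzero blocks. The Minkowski sum of two sets is $S+T:=\{\vec{a}+\vec{b}:\vec{a}\in S,\ \vec{b}\in T\}$.

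\subsection{Preliminaries}
Fix a data matrix $\X\in\R^{n\times d}$ with rows $\vec{x}_k^T$, a parameter $\beta>0$, and a loss $\cL:\R^n\to\R\cup\{+\infty\}$ into which the labels are absorbed. As in \cite{EP}, the activation is
\[
\phi(x)=x\ \text{ for } x\ge0,\qquad \phi(x)=\kappa x\ \text{ for } x\le 0,
\]
where $\kappa<1/2$. This covers ReLU, leaky ReLU and the absolute value. Note that $\phi(cx)=c\phi(x)$ for $c\ge0$.

A neuron is a pair $(\vec{u},\alpha)\in\R^d\times\R$, and its output is $\alpha\phi(\X\vec{u})\in\R^n$. Training $m\ge1$ neurons with weight decay is the problem
\begin{equation}\label{eq:train}
p^*:=\inf_{\vec{u}_j,\,\alpha_j}\ \cL\Big(\sum_{j=1}^m\alpha_j\phi(\X\vec{u}_j)\Big)+\frac{\beta}{2}\sum_{j=1}^m\big(\|\vec{u}_j\|_2^2+\alpha_j^2\big).
\end{equation}
The theorem in \cite{EP} also refers to the $\ell_1$ formulation
\begin{equation}\label{eq:l1}
p_1^*:=\inf_{\|\vec{u}_j\|_2\le1,\ \alpha_j}\ \cL\Big(\sum_{j=1}^m\alpha_j\phi(\X\vec{u}_j)\Big)+\beta\sum_{j=1}^m|\alpha_j|.
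\end{equation}
We treat the two problems together and do not assume that they are equivalent.

\section{The group Lasso equivalence for two-layer neural networks}
The activation pattern of $\vec{h}\in\R^d$ is the diagonal matrix whose $k$th entry is $1$ if $\vec{x}_k^T\vec{h}\ge0$ and $\kappa$ otherwise. Let $\D_1,\dots,\D_P$ be the patterns that occur. For $i\in[P]$, define
\[
\cC_i=\cC_{i+P}:=\{\vec{h}\in\R^d:(2\D_i-\vec{I}_n)\X\vec{h}\ge0\},\qquad \A_i:=\D_i\X,\qquad \A_{i+P}:=-\D_i\X.
\]
Since $2\kappa-1<0$, membership in $\cC_i$ means that $\vec{x}_k^T\vec{h}\ge0$ where $\D_i$ has entry $1$, and $\vec{x}_k^T\vec{h}\le0$ where it has entry $\kappa$. In particular, each $\vec{h}$ lies in the cone of its own pattern. Hence
\begin{equation}\label{eq:linear}
\cC_1\cup\dots\cup\cC_P=\R^d,\qquad\text{and}\qquad \phi(\X\vec{h})=\D_i\X\vec{h}\quad\text{for }\vec{h}\in\cC_i,\ i\in[P].
\end{equation}
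With $\A:=[\A_1\ \cdots\ \A_{2P}]$ and the convex cone $\cC:=\cC_1\times\dots\times\cC_{2P}$, the group Lasso of \cite{EP} is
\begin{equation}\label{eq:cvx}
p_{\mathrm{cvx}}:=\inf_{\w\in\cC}\ \cL(\A\w)+\beta\|\w\|_{2,1}.
\end{equation}
It is a convex program whenever $\cL$ is convex.

\begin{theo}\label{theo:main}
Let $\w^*$ be any optimal solution of \eqref{eq:cvx}, and let $m\ge m^*:=\|\w^*\|_0$. Then $p^*=p_1^*=p_{\mathrm{cvx}}$, and the infima in \eqref{eq:train} and \eqref{eq:l1} are attained.
\end{theo}

Theorem 2.1 of \cite{EP} is the case in which $\cL$ is convex and $\w^*$ is the solution of minimum norm. Our proof also yields the optimal weights given in \cite[Proposition 2.1]{EP}.

\begin{prop}\label{prop:weights}
In the setting of Theorem \ref{theo:main}, take one neuron
\[
\Big(\w_i^*\big/\sqrt{\|\w_i^*\|_2},\ \pm\sqrt{\|\w_i^*\|_2}\Big)
\]
for each nonzero block $\w_i^*$, with sign $+$ if $i\le P$ and $-$ otherwise, and set the other neurons to zero. This network is optimal for \eqref{eq:train}.
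\end{prop}

\begin{rem}
As in \cite{EP}, the theorem starts from a solution $\w^*$. One exists if $\cL$ is real-valued, convex and bounded below, since the objective of \eqref{eq:cvx} is then continuous and coercive on the closed set $\cC$. Theorem \ref{theo:range} gives equality of the values even when no solution exists.
\end{rem}

All proofs are in the Appendix. The next example shows why it helps to allow any solution $\w^*$.

\begin{exa}
Let $\X=\vec{I}_n$, $\kappa=0$, $\beta<1$ and $\cL(\z)=\frac12\|\z-\vec{e}_1\|_2^2$. The cones $\cC_i$ are the closed orthants. For $\w\in\cC$ and $\z=\A\w$ we have $z_1\le\|\w\|_{2,1}$, with equality exactly when each nonzero block is a positive multiple of $\vec{e}_1$ and has index $i\le P$. Moreover, $\cL(\z)+\beta z_1$ is minimized only at $(1-\beta)\vec{e}_1$. The solutions of \eqref{eq:cvx} are therefore the ways of sharing $(1-\beta)\vec{e}_1$ among the $2^{n-1}$ orthants that contain it. The solution of least Euclidean norm shares it equally and has $m^*=2^{n-1}$, whereas using one orthant gives $m^*=1$.
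\end{exa}

\subsection{The range of a single neuron}\label{sec:neuron}
We now explain the method of proof. In \eqref{eq:train} and \eqref{eq:l1}, a neuron matters only through its output and its contribution to the penalty, which we call its cost. The possible pairs in the two problems are
\begin{align*}
\cN&:=\Big\{\big(\alpha\phi(\X\vec{u}),\ \tfrac12(\|\vec{u}\|_2^2+\alpha^2)\big):\vec{u}\in\R^d,\ \alpha\in\R\Big\},\\
\cN'&:=\Big\{\big(\alpha\phi(\X\vec{u}),\ |\alpha|\big):\|\vec{u}\|_2\le1,\ \alpha\in\R\Big\}.
\end{align*}
The corresponding sets for one block of \eqref{eq:cvx}, and for all blocks together, are the convex cones
\[
\cK_i:=\{(\A_i\vec{h},t):\vec{h}\in\cC_i,\ \|\vec{h}\|_2\le t\},\qquad
\cK:=\{(\A\w,t):\w\in\cC,\ \|\w\|_{2,1}\le t\}.
\]

\begin{lem}\label{lem:neuron}
$\cN=\cN'=\cK_1\cup\dots\cup\cK_{2P}$.
\end{lem}

The reason is that $(\vec{u},\alpha)\mapsto|\alpha|\vec{u}$ maps the sphere of neurons with weight decay $t$ onto the solid ball of radius $t$. Outputs and costs both add over neurons, so the pairs attained by networks of width $m$ form the set
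\[
\cN_m:=\cN+\dots+\cN\qquad(m\text{ terms}).
\]
The proof of Theorem \ref{theo:main} only has to observe that $\cN_m$ lies in $\cK$ and contains an optimal point of $\cK$. Since $\cN=\cN'$, we also have $p^*=p_1^*$ at every width, which is the rescaling lemma \cite[Lemma 2.1]{EP}.

\subsection{Bias terms, $\ell_p$-norm regularization and interpolation}
Three variants studied in \cite{EP} require no further argument. A regularized bias corresponds to a column of ones in $\X$. The proofs use only that $\|\cdot\|_2$ is a norm on $\R^d$, so it can be replaced by $\|\cdot\|_p$ for any $p\ge1$. Minimum-norm interpolation is the case in which $\cL$ is $0$ on the admissible predictions and $+\infty$ elsewhere.

\section{Networks of arbitrary width}
Lemma \ref{lem:neuron} is an equality of sets, so it also describes networks that are narrower than $m^*$.

\begin{theo}\label{theo:range}
For every $m\ge1$,
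\begin{equation}\label{eq:range}
\cN_m=\{(\A\w,t):\w\in\cC,\ \|\w\|_{2,1}\le t,\ \|\w\|_0\le m\}.
\end{equation}
If $m\ge n$, then $\cN_m$ is the convex cone $\cK$, and hence $p^*=p_{\mathrm{cvx}}$.
\end{theo}

Thus training at width $m$ is the program \eqref{eq:cvx} with the added constraint $\|\w\|_0\le m$. In particular, a network of width $m$ attains $p_{\mathrm{cvx}}$ if and only if \eqref{eq:cvx} has a solution with at most $m$ nonzero blocks. For ReLU, these conclusions about optimal values also follow from \cite[Sections 3 and 4]{WLP}, and the threshold $n$ is known \cite{MP,KMP}. The identity \eqref{eq:range} describes all networks, optimal or not, with their exact weight decay.

\section{Convex duality as a consequence}
The proof in \cite{EP} proceeds through strong duality, which is of interest in its own right. We recover it by separating $\cK$ from one convex set. Write $\cL^*(\vec{v}):=\sup_{\z}\,(\vec{v}^T\z-\cL(\z))$.

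\begin{cor}\label{cor:dual}
Let $\cL$ be real-valued and convex. In the setting of Theorem \ref{theo:main},
\[
p^*=\max\big\{-\cL^*(\vec{v})\ :\ |\vec{v}^T\phi(\X\vec{u})|\le\beta\ \text{ whenever }\|\vec{u}\|_2\le1\big\}.
\]
\end{cor}

\section{Conclusion}
We derived the group Lasso formulation of two-layer networks from a description of one neuron. Once its cost is recorded next to its output, a neuron is a point in a union of convex cones, and a wide network is a point in their sum. The loss plays no part in this description. It is natural to ask which other architectures are sums of units whose range is equally explicit, since the same proof would apply to them.

\appendix
\part*{Appendix}

\section{Proof of Lemma \ref{lem:neuron}}\label{app:lemma}
Fix a cost $t\ge0$. For $\cN$, the neurons of cost $t$ are, in polar coordinates,
\[
(\vec{u},\alpha)=\sqrt{2t}\,(\vec{e}\sin\psi,\ \pm\cos\psi),\qquad \|\vec{e}\|_2=1,\quad 0\le\psi\le\pi/2.
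\]
By homogeneity, their outputs are $\pm\phi(\X\vec{h})$ with $\vec{h}=t\sin(2\psi)\,\vec{e}$. For $\cN'$, the neurons of cost $t$ are $(\vec{u},\pm t)$ with $\|\vec{u}\|_2\le1$, and their outputs are $\pm\phi(\X\vec{h})$ with $\vec{h}=t\vec{u}$. In both cases the sign is free and $\vec{h}$ ranges over exactly the ball of radius $t$. Therefore
\[
\cN=\cN'=\{(\pm\phi(\X\vec{h}),t):\|\vec{h}\|_2\le t\},
\]
which equals $\cK_1\cup\dots\cup\cK_{2P}$ by \eqref{eq:linear}.\qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
All three problems minimize $\cL(\z)+\beta t$: problem \eqref{eq:cvx} over $(\z,t)\in\cK$, and problems \eqref{eq:train} and \eqref{eq:l1} over $(\z,t)\in\cN_m$, since $\cN=\cN'$. The set $\cK$ contains every $\cK_i$, and so contains $\cN$ by Lemma \ref{lem:neuron}. It is closed under addition, because $\cC$ is a convex cone and $\|\cdot\|_{2,1}$ is a norm. Hence $\cN_m\subseteq\cK$. The minimum over $\cK$ is attained at
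\[
\big(\A\w^*,\|\w^*\|_{2,1}\big)=\sum_{i:\,\w_i^*\ne\vec{0}}\big(\A_i\w_i^*,\|\w_i^*\|_2\big).
\]
The $i$th term lies in $\cK_i\subseteq\cN$, there are $m^*\le m$ terms, and $\vec{0}\in\cN$. So this point lies in $\cN_m$, and it is a minimizer there as well.\qed

\section{Proof of Proposition \ref{prop:weights}}
The listed neurons are those of Appendix \ref{app:lemma} with $t=\|\w_i^*\|_2$, $\vec{e}=\w_i^*/t$ and $\psi=\pi/4$, so that $\vec{h}=\w_i^*$. By \eqref{eq:linear}, their outputs and costs are the terms of the sum in Appendix \ref{app:main}.\qed

\section{Proof of Theorem \ref{theo:range}}
Minkowski addition distributes over unions, and $\cK_i+\cK_i=\cK_i$. Lemma \ref{lem:neuron} therefore gives
\[
\cN_m=\bigcup_{i_1,\dots,i_m\in[2P]}(\cK_{i_1}+\dots+\cK_{i_m})=\bigcup_{\substack{I\subseteq[2P]\\ 1\le|I|\le m}}\ \sum_{i\in I}\cK_i .
\]
The set $\sum_{i\in I}\cK_i$ consists of the pairs $(\A\w,t)$ such that $\w\in\cC$ vanishes outside $I$ and $\|\w\|_{2,1}\le t$. This proves \eqref{eq:range}.

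For the second claim we use the elimination step from the proof of Carath\'eodory's theorem, as in \cite{MP}. Given $(\z,t)\in\cK$, choose $\w\in\cC$ with $\A\w=\z$ and $\|\w\|_{2,1}\le t$ whose set $I$ of nonzero blocks is as small as possible. Suppose that $|I|>n$. Then $\sum_{i\in I}c_i\A_i\w_i=\vec{0}$ for some $\vec{c}\ne\vec{0}$. Changing the sign of $\vec{c}$ if necessary, we have $\sum_{i\in I}c_i\|\w_i\|_2\ge0$. Some $c_i$ is then positive, so we can scale to $\max_i c_i=1$. Replacing $\w_i$ by $(1-c_i)\w_i$ for $i\in I$ keeps $\w$ in $\cC$, preserves $\A\w$, does not increase $\|\w\|_{2,1}$, and removes a block. This contradicts the choice of $\w$. Hence $|I|\le n$, and \eqref{eq:range} gives $\cN_m=\cK$ for $m\ge n$.\qed

\section{Proof of Corollary \ref{cor:dual}}
The constraint on $\vec{v}$ says that $\vec{v}^T\z+\beta t\ge0$ for all $(\z,t)\in\cN'$. By Lemma \ref{lem:neuron}, this is equivalent to the same inequality on $\cK=\cK_1+\dots+\cK_{2P}$. For feasible $\vec{v}$ and $(\z,t)\in\cK$, we thus have
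\[
\cL(\z)+\beta t\ \ge\ \cL(\z)-\vec{v}^T\z\ \ge\ -\cL^*(\vec{v}),
\]
so $p_{\mathrm{cvx}}\ge-\cL^*(\vec{v})$.

Conversely, $U:=\{(\z,t)\in\R^n\times\R:\cL(\z)+\beta t<p_{\mathrm{cvx}}\}$ is nonempty, open, convex and disjoint from the convex cone $\cK$. By the separating hyperplane theorem \cite[Section 11]{Rock}, some linear form $\vec{v}^T\z+bt$ is negative on $U$ and nonnegative on $\cK$. Since $(\vec{0},t)\in U$ for all sufficiently negative $t$, we have $b>0$, and we scale to $b=\beta$. Then $\vec{v}$ is feasible. For each $\z$, letting $\beta t$ increase to $p_{\mathrm{cvx}}-\cL(\z)$ gives $\vec{v}^T\z-\cL(\z)\le-p_{\mathrm{cvx}}$. Hence $-\cL^*(\vec{v})\ge p_{\mathrm{cvx}}$. The maximum is therefore attained and equals $p_{\mathrm{cvx}}$, which is $p^*$ by Theorem \ref{theo:main}.\qed

\end{document}
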